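# Minimax Test against High Dimensional Non-Free Alternatives under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact asymptotic maximin power, over all tests, for the overall significance of many Gaussian regressors with a separable covariance structure. The cross-sectional and temporal covariance matrices are unknown and their eigenvalues are unrestricted. The coefficients need not be free in the eigenbasis. We only bound a scalar index by $B$; the index equals the dimension $p$ for free alternatives. With $n$ observations and any $p\ge 2n$, the best guaranteed power is a normal shift with drift $nR^2/\sqrt{2B+B^2/(2n)}$, and we give the corresponding formula for smaller $p$. A fixed $R^2$ therefore becomes detectable at about $B^{2/3}$ observations, instead of the familiar square root. Serial independence is least favourable, so unknown persistence of the regressors, including unit roots, costs nothing. A ridge test with explicit degrees of freedom, supplemented by a component of vanishing size, attains the bound and has correct level in finite samples.

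Keywords: High-dimensional linear model; maximin power; ridge regression; separable covariance

JEL classification: C12, C22, C55

## 1 Introduction

The F test of overall significance breaks down when the regressors outnumber the observations. The usual replacement is an unweighted sum of squared sample moments (Goeman et al., 2006; Zhong and Chen, 2011). He et al. (2020) give this choice an optimality theory for dependent regressors. Their unweighted test is best among spectrally weighted quadratic tests when the alternative is *free*, that is, when the coefficient vector is spread evenly over the eigenbasis of the regressors. They take $p$ proportional to $n$ and the spectrum bounded, and their Remark 2 leaves the theory for non-free alternatives open.

A researcher rarely knows that the alternative is free, and economic predictors often have strong factors and high persistence. How much power can then be guaranteed, and by which test?

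We answer this question for Gaussian regressors with separable covariance. Let $\Sigma$ be their cross-sectional covariance matrix and $\beta$ the coefficient vector. We require only that
$$\mathcal B(\Sigma,\beta):=\frac{\operatorname{tr}(\Sigma)\,\|\beta\|^2}{\beta^T\Sigma\beta}\le B .$$
The temporal covariance is arbitrary. Against a population coefficient of determination of at least $R^2$, the maximin power over all level $\alpha$ tests is
$$\Phi\left(\Phi^{-1}(\alpha)+\frac{nR^2}{\sqrt{2D}}\right)+o(1),\qquad D=B+\frac{B^2}{4n}\quad\text{if }p\ge 2n. \tag{1.1}$$
Theorem 2 states the growth conditions and gives $D$ for all $p$.

The term $B^2/(4n)$ changes the order of the required sample size to
$$\max\{B^{1/2}/R^{2},\ B^{2/3}/R^{4/3}\}.$$
For example, among designs with average variance at most one and eigenvalues at least $1/2$, a fixed $R^2$ needs about $p^{2/3}$ observations. For uncorrelated regressors, the order $p^{1/2}$ is enough. The same two-term expression governs closeness testing for discrete distributions (Chan et al., 2014). Formula (1.1) also shows that serial dependence in the regressors is costless: the maximin power is the same when they are known to be independent over time.

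Earlier minimax results for dense regression give rates under independent sampling. Ingster et al. (2010) treat independent regressors. Verzelen and Villers (2010) and Li, Kim and Wei (2020) allow correlation and apply F tests in a dimension below $n$. Kong and Valiant (2018) estimate $R^2$ with $n\ll p$ under a bound on the largest eigenvalue, and show that some restriction on $(\Sigma,\beta)$ is necessary.

In the related problem of testing a mean (Bai and Saranadasa, 1996), ridge tests were proposed by Chen et al. (2011). Li, Aue, Paul, Peng and Wang (2020) and Robinson and Latimer (2025) optimize within families of shrinkage tests. Wang (2027) considers $o(n)$ unknown factors. He finds the power loss of tests based on one nonnegative quadratic form, and removes it by negative weights when there are $o(\sqrt n)$ factors. Our least favourable designs have up to $2n$ factors, and the loss they cause applies to every test.

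The proofs build on three existing ideas. Our prior is an exponentially tilted version of the one by which Kiefer and Schwartz (1965) proved admissibility of classical multivariate tests. We bound the signal with the comparison inequality of Gordon (1985). We control the spectrum by expanding a determinant in minors, as in the capacity bounds of Grant (2002) and Shin and Lee (2003). This shows that the log-determinant approximation studied by Hachem et al. (2008) under bounded spectra has a logarithmic error for all spectra, which is accurate enough to differentiate.

Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\Phi$ for the standard normal distribution function. The letters $c$ and $C$ denote positive constants that may change between lines. All parameters may depend on $n$ unless we call them fixed.

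## 2 Asymptotic theory

We observe $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$ satisfying
$$y=X\beta+\varepsilon, \tag{2.1}$$
and we test $H_0:\beta=0$. Nuisance variables are added in Section 2.3.

**Assumption 1.**

(a) $X=\Gamma^{1/2}Z\Sigma^{1/2}$, where $Z$ has independent standard normal entries. The matrices $\Gamma$ and $\Sigma$ are unknown and positive definite, with the normalization $\operatorname{tr}\Gamma=n$.

(b) $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma^2>0$ is unknown.

Thus $\operatorname{cov}(x_{s,i},x_{t,j})=\Gamma(s,t)\Sigma(i,j)$ and $\Sigma=\mathbb E[X^TX/n]$. Stationarity is not assumed. We measure the signal by
$$R^2=\frac{\beta^T\Sigma\beta}{\sigma^2+\beta^T\Sigma\beta}.$$

To relate the index $\mathcal B$ to freeness, let $F^\Sigma$ be the spectral distribution of $\Sigma$. Let $F^\Sigma(\cdot\,;\beta)$ weight each eigenvalue by the corresponding squared coordinate of $\beta/\|\beta\|$. Then
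$$\mathcal B(\Sigma,\beta)=p\,\frac{\int x\,dF^\Sigma(x)}{\int x\,dF^\Sigma(x;\beta)} .$$
Exact freeness in the population makes the two distributions equal, so that $\mathcal B=p$. We only bound the ratio of their means. The index can be far below $p$ if the signal lies in leading components, and it never exceeds $\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma)$.

### 2.1 The test and its level

Put $W=XX^T$ and define the ridge residual and hat matrices
$$M(\rho)=\rho(W+\rho I)^{-1},\qquad H(\rho)=I-M(\rho),$$
extended to $\rho=0$ by continuity. Choose degrees of freedom $f$ with $3\le f\le p$ and $f<n$, and let $\widehat\rho\ge0$ solve $\operatorname{tr}H(\widehat\rho)=f$. Define
$$A=H(\widehat\rho)-\frac fnI,\qquad Q_n=\frac{n\,y^TAy}{\sqrt2\,\|A\|_F\|y\|^2},\qquad U_n=\frac{n\,y^TWy}{\operatorname{tr}(W)\|y\|^2}.$$
When $f=p$, the statistic $Q_n$ is equivalent to the F statistic. The statistic $U_n$ is the unweighted quadratic form. We use it only against extreme persistence, as a power enhancement component in the sense of Fan et al. (2015).

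Let $\alpha_n=\alpha/\log f$. Under $H_0$, the direction $y/\|y\|$ is uniform on the sphere and independent of $X$. The conditional null law of $Q_n$ is therefore known. Let $c_n$ be its upper $(\alpha-\alpha_n)$ quantile. Our test is
$$\varphi_f=\mathbb 1\{Q_n>c_n\ \text{ or }\ U_n>1/\alpha_n\}. \tag{2.2}$$
Since $\mathbb E[U_n\mid X]=1$ under $H_0$, Markov's inequality shows that $\varphi_f$ has level $\alpha$ in finite samples, conditionally on $X$.

### 2.2 Power theory for non-free alternatives

Associate with $f$ the numbers
$$q_f=\min(p,2f),\qquad B_f=\frac{nq_f}{n-f},\qquad D_f(B)=\frac{B^2}{q_f^2}\Big(q_f-\frac{f^2}{n}\Big). \tag{2.3}$$

**Theorem 1** (Guaranteed power). *Suppose that Assumption 1 holds, $f\to\infty$, and $B_f\le B\le f^{3/2-\iota}$ for a fixed $\iota>0$. Consider any sequence of alternatives such that $\mathcal B(\Sigma,\beta)\le B$ and $nR^2/\sqrt{D_f(B)}$ is bounded away from zero. Then*
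$$\mathbb E\varphi_f\ \ge\ \Phi\left(\Phi^{-1}(\alpha)+\frac{nR^2}{\sqrt{2D_f(B)}}\right)-o(1).$$
*If $f=p$, the restriction on $\mathcal B(\Sigma,\beta)$ can be dropped.*

The sequence is arbitrary, so the bound is uniform in $\Gamma$, $\Sigma$, $\beta$ and $\sigma$. For the right choice of $f$, no test can improve on it. Define the maximin power
$$\Pi_n(B,R_0^2)=\sup_{\varphi}\ \inf\big\{\mathbb E\varphi:\ \mathcal B(\Sigma,\beta)\le B,\ R^2\ge R_0^2\big\}.$$
The supremum is over all tests of level $\alpha$ under Assumption 1, and the infimum is over $(\Gamma,\Sigma,\beta,\sigma)$.

Let $f^*$ be the largest $f\le p$ with $f<n$ and $B_f\le B$, and put $D=D_{f^*}(B_{f^*})$. There are three regimes.

| Regime | $f^*$ | $D$ |
|---|---|---|
| $\frac1p\le\frac1B+\frac1{2n}$ | $\frac{nB}{2n+B}$ | $B+\frac{B^2}{4n}$ |
| $\frac1B+\frac1{2n}<\frac1p<\frac1B+\frac1n$ | $n\big(1-\frac pB\big)$ | $\frac{B^2}{p}-n\big(\frac Bp-1\big)^2$ |
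| $\frac1p\ge\frac1B+\frac1n$ | $p$ | $\frac{np}{n-p}$ |

**Theorem 2** (Maximin power). *Suppose that $\min(p,B)\to\infty$ and $B\le n^{3/2-\iota}$ for a fixed $\iota>0$. For every sequence $R_0^2\in(0,1)$,*
$$\Pi_n(B,R_0^2)=\Phi\left(\Phi^{-1}(\alpha)+\frac{nR_0^2}{\sqrt{2D}}\right)+o(1).$$
*The test $\varphi_{f^*}$ attains this power if $nR_0^2/\sqrt D$ is bounded away from zero. The formula is unchanged if $\Gamma=I_n$ is known.*

There is no upper bound on $p$. In the first regime, which contains every $p\ge2n$, the dimension does not enter the answer. In the third regime the answer is the known power of the F test (Zhong and Chen, 2011).

The exponent $3/2$ marks the limit of detectability.

**Corollary 1** (Two-thirds law). *Let $p\ge2n$ and fix $R_0^2\in(0,1)$ and $\iota>0$. Then $\Pi_n(B,R_0^2)\to1$ if $B\le n^{3/2-\iota}$, and $\Pi_n(B,R_0^2)\to\alpha$ if $B/n^{3/2}\to\infty$. Both statements also hold, with $p$ in place of $B$, for the alternatives with $\operatorname{tr}\Sigma\le p$, $\lambda_{\min}(\Sigma)\ge1/2$ and $\beta$ in any direction.*

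For large $B$, its value need not be known.

**Corollary 2** (Adaptation). *Let $p\ge2n$ and $f=n-n/\log n$. The single test $\varphi_f$ attains the power in Theorem 2 for every $B\in[2n\log n,\,n^{3/2-\iota}]$, provided $nR_0^2/\sqrt D$ is bounded away from zero.*

### 2.3 Nuisance variables and more general errors

Suppose the means of $y$ and $X$ contain unknown linear combinations of non-random controls, such as an intercept or a trend. Multiply the data by $P^T$, where the columns of $P$ form an orthonormal basis of the orthogonal complement of the controls. Assumption 1 then holds with a smaller $n$ and with $\Gamma$ proportional to $P^T\Gamma P$. Hence Theorem 1 applies to the projected model.

For serially independent regressors we can also allow the autoregressive model of He et al. (2020),
$$y_t=\theta_0+\sum_{i=1}^{l}\theta_iy_{t-i}+x_t^T\beta+\varepsilon_t. \tag{2.4}$$

**Theorem 3** (Autoregression). *In (2.4), let the order, the stable autoregressive coefficients, the intercept and the initial values be fixed. Let Assumption 1(a) hold with $\Gamma=I_n$. Let $\{\varepsilon_t\}$ be a martingale difference sequence, independent of $X$, with a fixed conditional variance $\sigma^2>0$ and bounded fourth moments. Apply $\varphi_f$ to the null least squares residuals in place of $y$, and accept if they vanish. Then the test has level $\alpha$ in finite samples, and Theorem 1 holds for alternatives with $R^2\to0$.*

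The least favourable distributions for Theorem 2 lie in this model, so the guarantee is again sharp for $f=f^*$.

**Remark 1.** Our power results do not cover non-separable dependence, feedback from $y$ to $X$, or lagged responses combined with $\Gamma\ne I_n$. Some assumption on the design is needed. For the fixed design $X=\sqrt nI_n$ the index is only $n$, yet an isotropic Gaussian $\beta$ has exactly the same effect as a larger error variance.

## 3 Examples

*A strong factor.* Let $\Gamma=I_n$. Let $\Sigma$ have one eigenvalue $p$ and all others equal to one, with $\beta$ orthogonal to the factor. The standardized drift of the unweighted test is of order $n\beta^T\Sigma^2\beta/(\sigma^2\|\Sigma\|_F)$, which for small $R^2$ is of order $nR^2/p$. If $p$ is proportional to $n$, this drift vanishes whenever $R^2\to0$. Since $\mathcal B\le2p$, the test $\varphi_{f^*}$ with $B=2p$ is consistent as soon as $\sqrt nR^2\to\infty$.

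*Persistent or heavy-tailed regressors.* Random walks correspond to $\Gamma(s,t)\propto\min(s,t)$, and long memory to a Toeplitz $\Gamma$ with unbounded spectrum. Common stochastic volatility corresponds to a random diagonal $\Gamma$, independent of $Z$ and $\varepsilon$, and the results then apply conditionally on $\Gamma$. In none of these cases is $\Gamma$ estimated.

*Choice of $f$.* The FRED-MD application of He et al. (2020) has $n\approx p\approx120$. For $n=p=120$, the bounds $B=p$, $2p$ and $4p$ give $f^*=40$, $60$ and $90$, with $D=150$, $360$ and $840$. These are values of the asymptotic formulas; we report no simulations.

## 4 Proofs

The test is invariant to rotations of the observations and of the regressors. We may therefore take $\Sigma=\operatorname{diag}(\tau_j)$ and $\Gamma=\operatorname{diag}(\gamma_t)$ in Sections 4.1 and 4.2.

### 4.1 Four lemmas

Define
$$T_\Sigma(u)=\sum_j\frac{u\tau_j}{1+u\tau_j},\qquad T_\Gamma(v)=\sum_t\frac{v\gamma_t}{1+v\gamma_t}.$$
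For $0<d<\min(n,p)$, let $u$ and $v$ solve $T_\Sigma(u)=T_\Gamma(v)=d$. Denote the summands by $a_j$ and $\tilde a_t$, and put
$$\rho_d=\frac d{uv},\qquad w=\sum_ja_j(1-a_j),\qquad \tilde w=\sum_t\tilde a_t(1-\tilde a_t),\qquad \frac1V=\frac1w+\frac1{\tilde w}-\frac1d,$$
$$\mathcal F=\sum_j\log(1+u\tau_j)+\sum_t\log(1+v\gamma_t)-d .$$
The Cauchy–Schwarz inequality gives
$$\frac{d^2}{u\operatorname{tr}\Sigma}\le w\le d-\frac{d^2}p,\qquad \frac{d^2}{vn}\le\tilde w\le d-\frac{d^2}n. \tag{4.1}$$
In particular, $0<V\le\min(w,\tilde w)\le d$.

**Lemma 1** (Log-determinant). *For $d\ge2$ and an absolute constant $C$,*
$$\mathbb E\,\big|\log\det(I+W/\rho_d)-\mathcal F\big|\le C\log d .$$

*Proof.* Call the difference $\mathcal E$. Let $\pi$ be the law of a random set that contains each $j$ independently with probability $a_j$, and define $\tilde\pi$ likewise from $\tilde a_t$. Let $\pi_k$ and $\tilde\pi_k$ be the probabilities that these sets have $k$ elements. By the Cauchy–Binet formula,
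$$e^{\mathcal E}=e^d\sum_{|I|=|J|}\tilde\pi(I)\pi(J)\,d^{-|I|}\det(Z_{IJ})^2. \tag{4.2}$$
A squared $k\times k$ Gaussian determinant is distributed as a product of independent $\chi^2_1,\dots,\chi^2_k$ variables, and so has mean $k!$. Chernoff's bound gives $\pi_k,\tilde\pi_k\le(d/k)^ke^{k-d}$. Since $k!\le e\sqrt k(k/e)^k$ for $k\ge1$,
$$\mathbb Ee^{\mathcal E}\le\sum_{k\ge0}\big(k!\,e^kk^{-k}\big)^2\frac{e^{-d}d^k}{k!}\le e^2(1+d).$$
Hence $\mathbb E\mathcal E^+\le C\log d$.

For the other direction, let $k$ be an integer nearest to $d$, and let $K$ be the size of a set drawn from $\pi$. The variable $Y=K-k+1$ has $\mathbb EY\ge1/2$ and $\mathbb EY^2\le d+3$. With $N=4(d+3)$, it follows that $\mathbb E[Y\mathbb 1(1\le Y\le N)]\ge1/4$. Thus $\pi_i\ge1/(4N^2)$ for some $i\ge k$. The same argument with $k+1-K$ gives such an $i\le k$. A sum of independent Bernoulli variables is unimodal, so $\pi_k\ge1/(4N^2)$. The same holds for $\tilde\pi_k$.

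Keep only the terms of size $k$ in (4.2) and apply Jensen's inequality. Using $\mathbb E\log\chi_i^2\ge\log(i-2)$ for $i\ge3$, we get
$$\mathbb E\mathcal E\ge d+\log(\pi_k\tilde\pi_k)-k\log d+\sum_{i\le k}\mathbb E\log\chi^2_i\ge d-k+k\log\frac kd-C\log d\ge-C\log d .$$
The claim follows from $|\mathcal E|=2\mathcal E^+-\mathcal E$. □

**Lemma 2** (Traces). *If $d\to\infty$, then for every fixed $\epsilon>0$,*
$$\operatorname{tr}H(\rho_d)=d+O_{\mathbb P}(d^\epsilon),\qquad \operatorname{tr}\{H(\rho_d)M(\rho_d)\}=V+O_{\mathbb P}(d^\epsilon).$$

*Proof.* Use $\ell=-\log\rho_d=\log u+\log v-\log d$ as the variable. Its derivative with respect to $d$ is $1/V$, and it ranges over $\mathbb R$. With primes denoting derivatives in $\ell$,
$$d'=V,\qquad(\log u)'=V/w,\qquad(\log v)'=V/\tilde w,\qquad\mathcal F'=d .$$
The function $\mathcal L(\ell)=\log\det(I+e^\ell W)$ has $\mathcal L'=\operatorname{tr}H$ and $\mathcal L''=\operatorname{tr}(HM)$. We must therefore bound the first two derivatives of $\mathcal E=\mathcal L-\mathcal F$ at the given point $\ell_0$.

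We first bound the higher derivatives. Let $w_i=(u\partial_u)^iw$ and $\tilde w_i=(v\partial_v)^i\tilde w$. Then $|w_i|\le C_iw$ and $|\tilde w_i|\le C_i\tilde w$. Consider the polynomials in the bounded ratios $V/w$, $V/\tilde w$, $V/d$, $w_i/w$ and $\tilde w_i/\tilde w$. They include $(\log w)'$, $(\log\tilde w)'$, $(\log d)'$ and
$$(\log V)'=\frac Vw(\log w)'+\frac V{\tilde w}(\log\tilde w)'-\frac Vd(\log d)'.$$
This set of polynomials is thus closed under differentiation, and $|\mathcal F^{(i)}|\le C_id$ for all $i\ge1$. Since $d'\le d$, the value of $d$ grows by at most a factor $e^2$ on $[\ell_0,\ell_0+2]$. On $[\ell_0,\ell_0+1]$, convexity and Lemma 1 give
$$|\mathcal L^{(i)}|\le C_i\mathcal L'\le C_i\{\mathcal L(\ell_0+2)-\mathcal L(\ell_0+1)\}=O_{\mathbb P}(d).$$

Fix an integer $K\ge3$ and put $\delta=d^{-1/K}$. Taylor's formula and Lemma 1 at the points $\ell_0+j\delta$ yield
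$$\sum_{i<K}\frac{j^i}{i!}\,\delta^i\mathcal E^{(i)}(\ell_0)=O_{\mathbb P}(\log d),\qquad j=0,\dots,K-1.$$
Inverting this fixed Vandermonde system gives $\mathcal E^{(i)}(\ell_0)=O_{\mathbb P}(d^{i/K}\log d)$. Take $K>2/\epsilon$. □

The next lemma uses the inequality of Gordon (1985), in the form given by Thrampoulidis et al. (2015, Theorem 3(i)) with signs reversed. Let $S_1\subset\mathbb R^n$ and $S_2\subset\mathbb R^p$ be compact, let $\Psi$ be continuous, and let $\xi,\zeta$ be independent standard normal vectors. Then for every $t$,
$$\mathbb P\Big(\max_{a\in S_1}\min_{b\in S_2}\{a^TZb+\Psi(a,b)\}>t\Big)\le2\,\mathbb P\Big(\max_{a\in S_1}\min_{b\in S_2}\{\|b\|\xi^Ta+\|a\|\zeta^Tb+\Psi(a,b)\}\ge t\Big).$$

**Lemma 3** (Unfitted signal). *Let $\beta^T\Sigma\beta=1$, $g=X\beta$ and $\kappa(u)=\beta^T\Sigma(I+u\Sigma)^{-1}\beta$. Let $\rho,u,v,h$ be any positive sequences with $\rho uv\to\infty$, $h/\sqrt{\rho uv}\to\infty$ and*
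$$T_\Gamma(v)+h\le\rho uv\le T_\Sigma(u)-h .$$
*Then $g^TM(\rho)g\le\rho u\,\kappa(u)\{1+O_{\mathbb P}(1/h)\}$.*

*Proof.* We have
$$g^TM(\rho)g=\max_{\lambda}\min_b\ \{2\lambda^TXb-\|\lambda\|^2+\rho\|b-\beta\|^2\}.$$
Put $\Lambda_1=\|\Gamma^{1/2}\lambda\|$. The comparison problem replaces $\lambda^TXb$ by $\|\Sigma^{1/2}b\|\,\xi^T\Gamma^{1/2}\lambda+\Lambda_1\zeta^T\Sigma^{1/2}b$. By Chebyshev's inequality, with probability tending to one,
$$\sum_t\frac{v\gamma_t\xi_t^2}{1+v\gamma_t}\le\rho uv,\qquad\sum_j\frac{u\tau_j\zeta_j^2}{1+u\tau_j}\ge\rho uv+\frac h2 .$$
The first bound implies
$$2\|\Sigma^{1/2}b\|\,\xi^T\Gamma^{1/2}\lambda\le\|\lambda\|^2+v\Lambda_1^2+\rho u\,b^T\Sigma b .$$
Insert this and choose $b=(I+u\Sigma)^{-1}(\beta-\Lambda_1\Sigma^{1/2}\zeta/\rho)$. By the second bound, the comparison objective is then at most
$$\rho u\,\kappa(u)+2\Lambda_1N-\frac{h\Lambda_1^2}{2\rho u}\ \le\ \rho u\Big\{\kappa(u)+\frac{2N^2}h\Big\}.$$
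Here $N=\beta^T(I+u\Sigma)^{-1}\Sigma^{1/2}\zeta$ satisfies $\mathbb EN^2\le\kappa(u)$. Apply Gordon's inequality with $\lambda$ and $b$ restricted to balls. Let the radius for $b$ tend to infinity first, so that the ball contains the chosen points, and then the radius for $\lambda$. □

The last lemma is deterministic. It compares noise with signal for every pair of spectra. With $q_d$ and $B_d$ as in (2.3), put
$$m=1-\frac dn,\qquad\nu=\frac{\tilde w}{dm}\in(0,1],\qquad\omega=\frac{dm}{dm+w}\in\Big[\frac m2,1\Big],$$
$$\eta=\frac1{1+B_dw/d^2},\qquad L=1-\nu(1-\eta),\qquad s^2=\Big(q_d-\frac{d^2}n\Big)L^2 .$$

**Lemma 4** (Least favourable spectra). *We have $dm-V\le s^2$, $L\ge\omega/2$ and $s^2\ge dm^2/8$.*

*Proof.* Let $\theta=d/n$, $x=d/q_d\in[1/2,1)$, $b=1-\theta x$ and $t=1-w/d-x$. Then $\eta=mx/(b-t)$. Put $\eta_0=mx/b\le1$, so that $s^2=dmL^2/\eta_0$. We claim that
$$\frac{dm-V}{dm}=1-\frac{\nu}{1+m\nu(d/w-1)}\ \le\ 2L-\eta_0. \tag{4.3}$$
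The middle expression is convex in $\nu$ and the right side is linear, so it suffices to check the endpoints. At $\nu=0$ the claim is $\eta_0\le1$. At $\nu=1$, subtracting $\eta_0$ from both sides turns it into
$$\frac{mt}{b(b-\theta t)}\le\frac{2x\,mt}{b(b-t)} .$$
Since $t<b$, we have $t/(b-\theta t)\le t/(b-t)$. Also $t\le2xt$, because either $q_d=2d$ and $2x=1$, or $q_d=p$ and $t\ge0$ by (4.1). This proves (4.3).

The first assertion follows from $2L-\eta_0\le L^2/\eta_0$. The second follows from $L\ge\eta=dm/(dm+w/x)\ge\omega/2$. Finally, $V\le dm$ and (4.3) give $L\ge\eta_0/2$. Hence $s^2\ge dmL/2\ge dm^2/8$. □

### 4.2 Proof of Theorem 1

We may assume $\iota<1/4$ and argue along subsequences. By scale invariance, write
$$y=\sqrt{1-R^2}\,\epsilon+Rg,\qquad g=X\beta,\qquad\beta^T\Sigma\beta=1,$$
where $\epsilon$ is standard normal and independent of $X$. Then $g\sim\mathcal N(0,\Gamma)$. Put $\widehat M=M(\widehat\rho)$ and $G=g^TAg$.

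**Step 1: orders of magnitude.** Suppose that $f<p$. Use the notation of Section 4.1 with $d=f-f^\iota$, and put
$$r=n-d,\qquad\Lambda=rLB_d/B=nq_dL/B\le r .$$
We have $m\ge q_d/B\ge cd^{\iota-1/2}$. Lemma 4 therefore gives
$$\Lambda\ge cd^{\iota-1/2}n\omega,\qquad\Lambda\ge cd^{2\iota},\qquad s\ge cd^\iota,\qquad s\Lambda\ge cd^\iota r\omega. \tag{4.4}$$
Moreover $\Lambda/s=n/\sqrt{D_d(B)}\to\infty$. Since $q_f-f^2/n\ge f^{1/2+\iota}$, we also have $D_d(B)/D_f(B)\to1$. Hence
$$\mu_n:=\frac{R^2\Lambda}{\sqrt2\,s}=\{1+o(1)\}\frac{nR^2}{\sqrt{2D_f(B)}}\ge c. \tag{4.5}$$

If $f=p$, it suffices to treat $B=B_f$. Set $d=f$, $m=1-f/n$, $\Lambda=r=nm$, $s^2=fm$ and $\omega=1$. Then (4.4), (4.5) and $\Lambda/s\to\infty$ still hold.

**Step 2: extreme persistence.** Suppose that $m\|\Gamma\|_F\ge c\Lambda$. The inner product of $g$ with the $j$th column of $X$ has variance at least $\tau_j\|\Gamma\|_F^2$. Therefore
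$$\mathbb E[y^TWy]\ge R^2\|\Gamma\|_F^2\operatorname{tr}\Sigma .$$
A polynomial $P$ of degree four in Gaussian variables satisfies $\mathbb P(|P|\le t\,\mathbb E|P|)\le Ct^{1/4}$ (Carbery and Wright, 2001, Theorem 8). Apply this to $y^TWy$, and use $\|y\|^2=O_{\mathbb P}(n)$ and $\operatorname{tr}W=O_{\mathbb P}(n\operatorname{tr}\Sigma)$. By (4.4), (4.5) and $nm^2\le2r\omega$,
$$\frac1{U_n}=O_{\mathbb P}\Big(\frac n{R^2\|\Gamma\|_F^2}\Big)=O_{\mathbb P}\Big(\frac{r\omega}{s\Lambda}\Big)=O_{\mathbb P}(d^{-\iota})=o_{\mathbb P}(\alpha_n).$$
So the power tends to one in this case.

From now on assume $m\|\Gamma\|_F=o(\Lambda)$. Then $\|\Gamma\|_F=o(n)$, and
$$(1-f/n)\|g\|^2=r+o_{\mathbb P}(\Lambda),\qquad\|y\|^2/n\xrightarrow{P}1. \tag{4.6}$$
Steps 3 to 5 show that
$$\|A\|_F\le\{1+o_{\mathbb P}(1)\}s,\qquad G\ge\{1-o_{\mathbb P}(1)\}\Lambda,\qquad\|Ag\|^2=O_{\mathbb P}(G+r\omega). \tag{4.7}$$
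For $f=p$ these bounds are immediate, because $\|A\|_F=s$ and $Ag=mg$. So let $f<p$.

**Step 3: the noise.** By Lemma 2, $\operatorname{tr}H(\rho_d)<f$ with probability tending to one. On that event $\widehat\rho\le\rho_d$. The eigenvalues of $M(\rho)$ increase with $\rho$, and $M^2=M-HM$. Hence
$$\|A\|_F^2=\operatorname{tr}\widehat M^2-\frac{(n-f)^2}n\le r-V-\frac{r^2}n+O_{\mathbb P}(d^\iota)=dm-V+O_{\mathbb P}(d^\iota).$$
Lemma 4 and (4.4) give the first bound in (4.7).

**Step 4: the signal.** Put $\bar r=\rho_du=d/v$. By (4.1), $\bar r\le\nu r$. Jensen's inequality with weights $\tau_j\beta_j^2$, followed by (4.1), gives
$$1-\kappa(u)\ge\frac1{1+\|\beta\|^2/u}\ge\frac1{1+Bw/d^2}\ge\frac{B_d}B\,\eta .$$
Consequently
$$r-\bar r\kappa(u)\ge\Lambda. \tag{4.8}$$

To apply Lemma 3 we move $u$ and $v$ slightly. Let $\Delta=d^{(\iota-1)/2}n\omega$, which is $o(\Lambda)$ by (4.4), and let $u_1=u(1+\Delta/\bar r)$. Direct calculation gives
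$$T_\Sigma\{u(1+t)\}\ge d+wt/2,\qquad0\le t\le1. \tag{4.9}$$
In particular, $T_\Sigma(u_1)\ge d+w\Delta/(2r)$. We distinguish two cases.

If $w\ge dm$, set $h=w\Delta/(4r)$ and define $v_1$ by $\rho_du_1v_1=d+h$. Since $h/d\le\Delta/\bar r$, we have $v_1\le v$. Hence $T_\Gamma(v_1)\le d$.

If $w<dm$, set $h=d\Delta/(4n)$ and define $v_1$ by $\rho_du_1v_1=d-h$. Then $1/v_1\ge1/v+\Delta/d$. By the Cauchy–Schwarz inequality, the derivative of $z\mapsto1/T_\Gamma(1/z)$ is at least $1/n$. Hence $T_\Gamma(v_1)\le d/(1+\Delta/n)\le d-2h$.

In both cases $d^{(1+\iota)/2}/8\le h\le d/4$, and $(\rho_d,u_1,v_1,h)$ satisfies the conditions of Lemma 3. Also $\kappa(u_1)\le\kappa(u)\le1$ and $r/h=O(\Delta)$. Therefore, with probability tending to one,
$$g^T\widehat Mg\le g^TM(\rho_d)g\le\bar r\kappa(u)+O_{\mathbb P}(\Delta). \tag{4.10}$$
Since $G=(1-f/n)\|g\|^2-g^T\widehat Mg$, the second bound in (4.7) follows from (4.6) and (4.8).

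**Step 5: the cross term.** We have
$$\|Ag\|^2\le2m^2\|g\|^2+2g^T\widehat M^2g,$$
and the first term is $O_{\mathbb P}(r\omega)$. If $\omega\ge1/20$, so is the second, by (4.10).

Let $\omega<1/20$. Then $m<1/10$, $w>17r$ and $r/w\le3\omega$. Put $u_2=u(1+6r/w)$, so that $T_\Sigma(u_2)\ge n+2r$ by (4.9). Define $v_2$ by $\rho_du_2v_2/2=n+r$. Since $T_\Gamma\le n$ and $r/\sqrt n\to\infty$, Lemma 3 applies with penalty $\rho_d/2$ and $h=r$. It yields
$$2g^TM(\rho_d/2)g\le r+O_{\mathbb P}(r\omega).$$
The same bound holds for $M(\widehat\rho/2)$, and
$$M(\widehat\rho/2)=\widehat M(2I-\widehat M)^{-1}\succeq\widehat M/2+\widehat M^2/4 .$$
Using (4.6), we obtain
$$g^T\widehat M^2g\le2r-2g^T\widehat Mg+O_{\mathbb P}(r\omega)=2G+o_{\mathbb P}(\Lambda)+O_{\mathbb P}(r\omega).$$
This completes the proof of (4.7).

**Step 6: the power.** Since $\operatorname{tr}A=0$, conditioning on $X$ gives
$$y^TAy=\epsilon^TA\epsilon+R^2G+O_{\mathbb P}\big(R^2\|A\|_F+R\|Ag\|\big).$$
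By Step 1, $s=o(\Lambda)$, $R^2\Lambda\to\infty$ and $r\omega=o(R^2\Lambda^2)$. By (4.7), the remainder is therefore $o_{\mathbb P}(R^2G)$. With $N=\epsilon^TA\epsilon/(\sqrt2\|A\|_F)$, we conclude that
$$\frac{\|y\|^2}n\,Q_n\ge N+\{1-o_{\mathbb P}(1)\}\,\mu_n\frac s{\|A\|_F}. \tag{4.11}$$

Chebyshev's inequality shows that $N=O_{\mathbb P}(1)$ and that $c_n$ is bounded. On the event $\|A\|_F\le\sqrt s$, the right side of (4.11) diverges, so the probability of acceptance on this event tends to zero.

On the complement, $\|A\|_F\to\infty$ while the eigenvalues of $A$ lie in $[-1,1]$. By Lyapunov's theorem, $N$ is then asymptotically standard normal given $X$, and $c_n\to\Phi^{-1}(1-\alpha)$, both uniformly on this event. The theorem follows from (4.5), (4.6), (4.7) and (4.11). □

### 4.3 Proof of Theorem 2

Write $f=f^*$, $q=q_f$ and $k=n/(n-f)$. Then $f\to\infty$, $qk=B_f\le B$ and $D=k^2(q-f^2/n)$. If $f\le n/2$ then $B_f\le4f$, and otherwise $B_f\le(2f)^{3/2-\iota}$. After decreasing $\iota$, we thus have $B_f\le f^{3/2-\iota}$ for large $n$.

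Pass to a subsequence along which $nR_0^2/\sqrt{2D}\to\mu\in[0,\infty]$. Either $B=B_f$ or $f=p$, so for $\mu>0$ Theorem 1 shows that $\varphi_f$ guarantees the stated power. For $\mu=0$ the constant test $\alpha$ does so. It remains to show that no test does better when $\mu<\infty$. We use only $\Gamma=I_n$.

**The prior.** Fix a small $\delta>0$ and put
$$q_1=\lfloor q\rfloor-1,\qquad k_1=1+(1-\delta)(k-1),\qquad\theta=1-\frac1{k_1},\qquad d=n\theta,\qquad\rho=\frac{q_1-d}{k_1-1}.$$
Then $d\ge(1-\delta)f$ and $f-d\ge\delta f/k\to\infty$. In particular $\rho>0$ for large $n$. The number $D_1=k_1^2(q_1-d^2/n)$ satisfies
$$\{(1-\delta)^2-o(1)\}D\le D_1\le k^2q\le f^{2-2\iota}. \tag{4.12}$$

Draw $\psi\in\mathbb R^{q_1}$ with density proportional to
$$(1+\|\psi\|^2)^{-n/2}\exp(-\rho\|\psi\|^2/2).$$
Give the first $q_1$ regressors, collected in $X_1$, the covariance matrix $(I+\psi\psi^T)^{-1}$. Let the others be independent of everything else, with variance $1/(p-q_1)$ and zero coefficients. Under the null take $\sigma^2=1$. Under the alternative put
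$$\gamma=(1+\delta)R_0^2/\theta,\qquad\sigma^2=1-\gamma\theta,$$
and give $X_1$ the coefficient vector $\sqrt\gamma\,\psi$. The variance is positive for large $n$, because $R_0^2\to0$.

**The prior concentrates on the alternative class.** The variable $x=\log\|\psi\|^2$ has log density
$$\tfrac12\{q_1x-n\log(1+e^x)-\rho e^x\}+\text{constant}.$$
This function is concave, with its maximum at $\log(k_1-1)$. Within distance one of that point, its second derivative is at most $-(q_1-d^2/n)/(2e)\to-\infty$. Hence $\|\psi\|^2/(k_1-1)\xrightarrow{P}1$.

We have $\operatorname{tr}\Sigma\le q$ and $\beta^T\Sigma\beta=\gamma\|\psi\|^2/(1+\|\psi\|^2)$. Therefore, with probability tending to one,
$$\mathcal B(\Sigma,\beta)\le q(1+\|\psi\|^2)\le qk\le B,\qquad R^2=\{1+o_{\mathbb P}(1)\}\gamma\theta\ge R_0^2 .$$
So $\Pi_n$ is at most $o(1)$ plus the power of the most powerful level $\alpha$ test between the two mixtures.

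**The likelihood ratio.** The design has the same law under both mixtures. The density of $X_1$ given $\psi$, as a function of $\psi$, is proportional to $(1+\|\psi\|^2)^{n/2}\exp(-\|X_1\psi\|^2/2)$. Thus
$$\psi\mid X\sim\mathcal N\big(0,(X_1^TX_1+\rho I)^{-1}\big).$$
Given $X$, the response is exactly $\mathcal N(0,I)$ under the null and $\mathcal N(0,I+\gamma A_1)$ under the alternative, where
$$A_1=X_1(X_1^TX_1+\rho I)^{-1}X_1^T-\theta I .$$

The matrix $X_1X_1^T$ is a rank-one perturbation of $Z_1Z_1^T$, where $Z_1$ is standard Gaussian of size $n\times q_1$. Replacing $X_1$ by $Z_1$ therefore changes $A_1$ by at most one in Frobenius norm. For $Z_1$, the quantities of Section 4.1 are
$$\rho_d=\rho,\qquad w=d(1-d/q_1),\qquad\tilde w=d/k_1,\qquad d/k_1-V=d^2/D_1 .$$
Lemma 2 and (4.12) now give $\|A_1\|_F=\{1+o_{\mathbb P}(1)\}d/\sqrt{D_1}$, and $d/\sqrt{D_1}\to\infty$. Along a further subsequence,
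$$\gamma\|A_1\|_F/\sqrt2\xrightarrow{P}\mu_1\le\frac{1+\delta}{1-\delta}\,\mu,\qquad\gamma\to0 .$$

Let $\lambda_i$ be the eigenvalues of $\gamma A_1$, so that $\max_i|\lambda_i|\le\gamma$. Under the null, the log likelihood ratio is distributed as
$$\frac12\sum_i\Big\{\frac{\lambda_i\xi_i^2}{1+\lambda_i}-\log(1+\lambda_i)\Big\}\xrightarrow{d}\mathcal N(-\mu_1^2/2,\ \mu_1^2),$$
where the $\xi_i$ are independent standard normal variables, independent of $X$. By the Neyman–Pearson lemma and Le Cam's third lemma, the best limiting power is $\Phi(\Phi^{-1}(\alpha)+\mu_1)$. Letting $\delta\downarrow0$ completes the proof. □

### 4.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The maximin power decreases in $B$, so the first statement follows from Theorem 2 at $B=n^{3/2-\iota}$ with $\iota$ small. It covers the second class of alternatives too, since there $\mathcal B\le2p$.

Let $B/n^{3/2}\to\infty$. Use the prior of Section 4.3 with $q_1=2n-1$, $k_1=B/(4n)$ and $\gamma\theta$ fixed in $(R_0^2,1)$. The same concentration argument shows that it puts probability tending to one on the alternative class.

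The matrix $X_1X_1^T$ dominates an $n\times n$ standard Wishart matrix with $2n-2$ degrees of freedom. The smallest eigenvalue of the latter, divided by $n$, converges to $(\sqrt2-1)^2$ (Silverstein, 1985). Since $\rho=O(n/k_1)$ and $1-\theta=1/k_1$, the spectral norm of $A_1$ is $O_{\mathbb P}(1/k_1)$. Hence $\|A_1\|_F=O_{\mathbb P}(\sqrt n/k_1)\to0$, and the likelihood ratio tends to one.

For the second class take $k_1=p/(4n)$. Multiply $X_1$ by $\sqrt{k_1}$, divide its coefficients by $\sqrt{k_1}$, and give the other regressors variance $1/2$. The likelihood ratio is unaffected. Also $\operatorname{tr}\Sigma\le p$, and $\lambda_{\min}(\Sigma)\ge1/2$ with probability tending to one. □

*Proof of Corollary 2.* Here $q_f=2f$ and $B_f\le2n\log n$. Both $D_f(B)$ and $D$ equal $\{1+o(1)\}B^2/(4n)$. Apply Theorem 1. □

### 4.5 Proof of Theorem 3

When $\Gamma=I_n$, the law of $X$ is invariant under rotations of the observations. Under the null, the residual vector $e$ is independent of $X$. Given $e\ne0$, the triple $(Q_n,U_n,c_n)$ therefore has the same law as in Section 2.1. This proves the level.

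Under the alternative, rescale so that the disturbance of the autoregression is $\tilde y=\sqrt{1-R^2}\,\epsilon+Rg$ with $\epsilon=\varepsilon/\sigma$. Then $\|\epsilon\|^2/n\xrightarrow{P}1$. Let $Y$ be the matrix containing the intercept and the lags. We have $e=\tilde y-Y\widehat b$, where $\widehat b$ is the least squares error. The entries of $\tilde y$ are martingale differences with unit conditional variance and bounded fourth moments, so stability gives $\widehat b=O_{\mathbb P}(n^{-1/2})$.

Stability also gives $Y=Y_0+Y_1$, where $Y_0$ is independent of $X$, $\|Y_0\|_F=O_{\mathbb P}(\sqrt n)$ and $\|Y_1\|_F=O_{\mathbb P}(R\sqrt n)$. Rotation invariance and $\operatorname{tr}A=0$ imply
$$\|A\epsilon\|+\|Y_0^TA\epsilon\|=O_{\mathbb P}(\|A\|_F),\qquad\epsilon^TAg=O_{\mathbb P}(\|Ag\|).$$
It follows that $\|e\|^2=\|\tilde y\|^2-O_{\mathbb P}(1)$ and
$$e^TAe-\tilde y^TA\tilde y=O_{\mathbb P}\big\{1+R\|Ag\|+(R+n^{-1/2})\|A\|_F\big\}.$$

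By (4.4), $m\|\Gamma\|_F=m\sqrt n=o(\Lambda)$. Hence (4.7), which concerns only $X$, holds. Since $R\to0$, the last display is $o_{\mathbb P}(R^2G)$, and (4.11) holds with $e$ in place of $y$. Given $\epsilon$ and the eigenvalues of $W$, the variable $nN/\|\epsilon\|^2$ has the conditional null law of $Q_n$. The end of Step 6 now applies. □
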